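\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.5cm,nohead]{geometry}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\HH}{\mathbb H^2}
\newcommand{\bt}{\mathbf t}
\newcommand{\brox}{\operatorname{brox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{The ball-proximal point method is exactly minimax optimal\\ over the class of Hadamard manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Riemannian ball-proximal point method (RB-PPM) minimizes a geodesically convex function by repeatedly minimizing it over a ball centred at the current point. We prove that it is an exactly optimal way of using such subproblems, when the worst case is taken over all Hadamard manifolds, with no bound on dimension or curvature. For every bound $D$ on the initial distance to the solution set, every number $K$ of steps and every sequence of maximal radii, no method has a smaller worst-case relative objective error, by any amount. The competing methods may be randomized, choose their centres and radii adaptively, solve a fixed number of subproblems in parallel, and use all local information at the returned points. The optimal error is the value of an explicit problem in $K$ real variables. For a constant radius $t$ with $Kt^2<D^2$, it is within a factor $\sqrt e$ of $\big((D^2-Kt^2)/(D^2+Kt^2)\big)^K$. The hard instances live on products of $K$ sufficiently curved hyperbolic planes. We also consider methods that see the whole objective on each ball. For relative accuracy $\varepsilon$ with $1\ll\ln(1/\varepsilon)\ll D^2/t^2$, they save less than ten percent of the steps in the worst case. Finally, the worst case of RB-PPM itself is already approached on suitable Hadamard surfaces.
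\end{abstract}

\noindent
{\bf Keywords:} ball-proximal point method, oracle complexity, lower bounds, exact worst-case analysis, Hadamard manifolds.

\medskip
\noindent
{\bf AMS subject classification:} 90C25, 90C60, 65K05, 53C20.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{p\in\M}f(p),
\end{equation}
in which $\M$ is a finite-dimensional Hadamard manifold and $f\colon\M\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and geodesically convex, with a nonempty solution set $\Omega^*$ and optimal value $f^*$. Suppose that $f$ can be minimized exactly over metric balls of prescribed radii. We ask how accurately \eqref{eq:problem} can be solved with $K$ such minimizations, starting from a point $p_0$ within distance $D$ of $\Omega^*$. Accuracy is measured by the relative error
\[
\err(x):=\frac{f(x)-f^*}{f(p_0)-f^*}.
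\]

The simplest strategy centres each ball at the previous answer:
\begin{equation}\label{eq:rbppm}
p_{k+1}\in\brox^{t_k}_f(p_k):=\arg\min\{f(x):\ d(x,p_k)\le t_k\},\qquad k=0,1,\dots
\end{equation}
In Euclidean spaces this iteration appears in Carmon et al.\ \cite[Appendix A]{Carmon}, and Gruntkowska et al.\ \cite{Gruntkowska} developed it under the name of ball-proximal, or broximal, point method. Babu, Ferreira, Prudente, Yao and Zhao \cite{Babu} introduced its Riemannian version (RB-PPM), a companion of the proximal point method of \cite{FerreiraOliveira}. They proved that $\err(p_K)\le\prod_{k<K}D/(D+t_k)$, and that $p_K\in\Omega^*$ once $\sum_{k<K}t_k^2\ge D^2$; see \cite[Theorems 18 and 20]{Babu}. They also proposed studying how adaptive radii affect these guarantees. Later, Richt\'arik and Li \cite[Theorem 3.4]{RichtarikLi} obtained in $\mathbb R^n$, for a constant radius $t$ with $Kt^2<D^2$, the superlinear estimate
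\begin{equation}\label{eq:RL}
\err(p_K)\le\Big(\frac{D^2-Kt^2}{D^2+Kt^2}\Big)^K\le e^{-2K^2t^2/D^2}.
\end{equation}
They showed as well that the quadratic termination bound is asymptotically sharp as the dimension grows, whereas $O_n(1+D/t)$ steps suffice in $\mathbb R^n$.

These results leave open whether \eqref{eq:rbppm} makes good use of its subproblems. In Euclidean spaces it does not. By extrapolating the centres, Carmon et al.\ \cite{Carmon} minimize a smooth convex function with about $(D/t)^{2/3}$ subproblems instead of $D/t$, up to logarithmic factors, and they prove that this exponent is optimal. Negative curvature, on the other hand, is known to obstruct acceleration of first-order methods. This was shown by Hamilton and Moitra \cite{HamiltonMoitra} for noisy oracles and by Criscitiello and Boumal \cite{CB22,CB23} for exact ones. Bounds of optimal order for Lipschitz functions on hyperbolic spaces are given in \cite{Criscitiello,Wu}, and higher-order oracles are treated in \cite{Han}. These Riemannian results concern oracles that examine $f$ at one point, and they hold up to constant or logarithmic factors.

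Our purpose is to show that, over the class of Hadamard manifolds, the plain iteration \eqref{eq:rbppm} cannot be improved at all. Given radii $\bt=(t_0,\dots,t_{K-1})\in(0,\infty)^K$, define
\begin{equation}\label{eq:V}
V(D,\bt):=\max\Big\{\prod_{k=0}^{K-1}\frac{a_k}{a_k+t_k}:\ a\in[0,\infty)^K,\ \ a_k^2+\sum_{j=0}^k(2a_jt_j+t_j^2)\le D^2\ \text{ for all }k<K\Big\},
\end{equation}
with $V(D,\bt):=0$ if no vector $a$ is feasible. We obtain the following results.

\begin{itemize}
\item RB-PPM satisfies $\err(p_K)\le V(D,\bt)$ on every Hadamard manifold. No method that uses $K$ rounds of ball minimizations, with radii at most $t_k$ in round $k$, has a smaller guarantee valid on all Hadamard manifolds (Theorem~\ref{th:main}). The lower bound is approached on products of $K$ hyperbolic planes whose curvature tends to $-\infty$. Theorem~\ref{th:lower} gives a quantitative version for planes of curvature $-1$.

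\item For a constant radius with $Kt^2<D^2$, the first bound in \eqref{eq:RL} is within a factor $\sqrt e$ of $V$. For arbitrary radii we find the best bound on $V$ in terms of $\sum_kt_k/D$ alone (Proposition~\ref{pr:explicit}). If $1\ll\ln(1/\varepsilon)\ll D^2/t^2$, the minimax number of rounds for accuracy $\varepsilon$ is therefore
\[
(1+o(1))\,\frac Dt\sqrt{\tfrac12\ln\tfrac1\varepsilon}.
\]

\item In the same range, a method that is shown the entire function on each ball still needs more than nine tenths of this number of rounds, in the worst case over Hadamard manifolds (Corollary~\ref{co:complexity}).

\item For RB-PPM itself, the value $V(D,\bt)$ is approached on two-dimensional Hadamard manifolds, chosen according to $D$ and $\bt$ (Theorem~\ref{th:surface}). Hence the linear termination bound of \cite{RichtarikLi} has no Riemannian analogue with a constant depending only on the dimension.
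\end{itemize}

As far as we know, the optimality statement is new. Our upper bound rests on the one-step estimates behind \eqref{eq:RL}, see \cite[Theorem 3.3]{RichtarikLi}; the additional term $a_k^2$ in \eqref{eq:V} makes it exact. Expressing a worst case as a finite optimization problem is the idea of performance estimation \cite{DroriTeboulle}, and \cite{Drori} is a Euclidean precedent for matching such a value by a lower bound for all methods. Our lower bound borrows three ideas: a maximum of functions of separate coordinates \cite{Nemirovski,Carmon}, a secret string that is revealed gradually \cite{Braun}, and the use of exponential volume growth to hide a minimizer \cite{HamiltonMoitra,CB22}. To these we add two ingredients. The first is a convex function on the hyperbolic plane that stays within an additive constant of a Busemann function on a large region, but discloses the point at infinity only digit by digit. The second is a choice of weights, read off from a solution of \eqref{eq:V}, for which no query uncovers appreciably more digits in any factor than the step of RB-PPM.

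Section~\ref{sec:notation} fixes the notation and the oracle models. Section~\ref{sec:upper} proves the upper bound and evaluates $V$. Section~\ref{sec:hyperbolic} constructs the functions on the hyperbolic plane, which are used in Section~\ref{sec:lower} to prove the lower bounds. Section~\ref{sec:surface} treats surfaces, and Section~\ref{sec:final} discusses the scope of the results.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and terminology}\label{sec:notation}

In this section we collect the facts that we need and specify the class of methods. A Hadamard manifold $\M$ is a complete, simply connected Riemannian manifold of nonpositive sectional curvature; see \cite{BridsonHaefliger} for the underlying metric geometry. We write $d$ for its distance, $\mathbb B(x,r)$ for a closed ball, and $\log_x$ for the inverse of $\exp_x$. Convexity always means geodesic convexity. A finite function that is convex near every point is convex, since this is true on each geodesic. We put $u_+:=\max\{u,0\}$. The comparison inequality for triangles reads
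\begin{equation}\label{eq:cos}
d^2(x,z)\ge d^2(y,x)+d^2(y,z)-2\langle\log_yx,\log_yz\rangle,\qquad x,y,z\in\M.
\end{equation}

The next statement is taken from \cite[Theorem 10]{Babu}. It holds because balls are compact and strictly convex, and a local minimizer of a convex function is global.

\begin{lemma}\label{le:brox}
Let $f$ be as in \eqref{eq:problem}, $x\in\operatorname{dom}f$ and $r>0$. Then $\brox^r_f(x)\ne\varnothing$. If $\mathbb B(x,r)\cap\Omega^*=\varnothing$, then $\brox^r_f(x)$ consists of a single point, whose distance from $x$ is $r$.
\end{lemma}

\subsection{Oracles and methods}

Fix $D>0$, radii $\bt\in(0,\infty)^K$ and an integer $N\ge1$. An \emph{instance} is a triple $(\M,f,p_0)$, with $\M$ and $f$ as in \eqref{eq:problem}, $p_0\in\operatorname{dom}f\setminus\Omega^*$ and $\dist(p_0,\Omega^*)\le D$. Two functions have the same \emph{germ} at a point if they coincide on some neighbourhood of it. The germ determines the value, the whole subdifferential and any higher derivatives at that point.

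\begin{definition}
A \emph{query} is a pair $(x,r)$, with centre $x\in\M$ and radius $r\ge0$. The \emph{broximal oracle} answers it with a point $y\in\brox^r_f(x)$ and the germ of $f$ at $y$. The \emph{local oracle} answers it with the restriction of $f$ to $\mathbb B(x,r)$.
\end{definition}

Ties in $\brox^r_f(x)$ are broken by an arbitrary fixed rule. A broximal query with $r=0$ returns the germ at $x$. The local oracle is the one used in the Euclidean lower bound of \cite{Carmon}.

\begin{definition}
A \emph{deterministic method} is given $\M$, $p_0$, $D$, $f^*$ and the germ of $f$ at $p_0$. In round $k=0,\dots,K-1$ it submits at most $N$ queries, with radii at most $t_k$. It then returns a point $\hat p\in\M$. The queries and $\hat p$ may depend in any way on the data and on the answers of earlier rounds. A \emph{method} is a deterministic method drawn at random, independently of $f$.
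\end{definition}

Neither the centres nor $\hat p$ need to be close to previously visited points. We define the minimax errors
\[
\mathcal E_{\rm brox}(D,\bt)\quad\text{and}\quad\mathcal E_{\rm loc}(D,\bt)\qquad\text{as}\qquad\inf_{\text{methods}}\ \sup_{\text{instances}}\ \mathbb E\,\err(\hat p),
\]
for the broximal and the local oracle, respectively. Our bounds on these quantities hold for every $N$, which is omitted from the notation. RB-PPM, with $\hat p=p_K$, is a deterministic method for either oracle.

\begin{remark}\label{re:scale}
Dividing the distance of $\M$ by $\lambda>0$ preserves convexity and multiplies the curvature by $\lambda^2$. A method with parameters $(D,\bt)$ on the rescaled manifold is a method with parameters $(\lambda D,\lambda\bt)$ on $\M$. Thus $\mathcal E_{\rm brox}$ and $\mathcal E_{\rm loc}$ do not change when $(D,\bt)$ is multiplied by $\lambda$. The same is true of $V$.
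\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Worst-case analysis of the ball-proximal point method}\label{sec:upper}

In this section we prove that $V$ bounds the error of RB-PPM. We then derive the property of the solutions of \eqref{eq:V} on which our extremal examples depend, and estimate $V$ in closed form. Write the constraints of \eqref{eq:V} as $E_k(a)\le D^2$, where
\[
E_k(a):=a_k^2+\sum_{j=0}^k(2a_jt_j+t_j^2).
\]
With $a_{-1}:=0$ and $E_{-1}:=0$, we have
\begin{equation}\label{eq:diff}
E_k(a)-E_{k-1}(a)=(a_k+t_k)^2-a_{k-1}^2.
\end{equation}
Note that $V(D,\bt)>0$ if and only if $\sum_kt_k^2<D^2$.

\begin{theorem}\label{th:upper}
On every instance, RB-PPM satisfies $\err(p_K)\le V(D,\bt)$.
\end{theorem}

\begin{proof}
We may assume that $p_K\notin\Omega^*$. Then none of the first $K$ balls meets $\Omega^*$, so $d(p_k,p_{k+1})=t_k$ for $k<K$, by Lemma~\ref{le:brox}. Take $p^*\in\Omega^*$ with $d(p_0,p^*)\le D$, and put $d_k:=d(p_k,p^*)$ and $\Delta_k:=f(p_k)-f^*>0$. Fix $k<K$ and set
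\[
y:=p_{k+1},\qquad u:=t_k^{-1}\log_yp_k,\qquad w:=\log_yp^*,\qquad a_k:=-\langle u,w\rangle.
\]
Let $\alpha>(a_k)_+$, and let $m(s)$ be the midpoint of $\exp_y(sw)$ and $\exp_y(s\alpha u)$. The curve $m$ is smooth, with $m(0)=y$ and $m'(0)=(w+\alpha u)/2$. The derivative of $d(m(s),p_k)$ at $s=0$ is $(a_k-\alpha)/2<0$. Hence $m(s)\in\mathbb B(p_k,t_k)$ for small $s>0$, and convexity gives
\[
f(y)\le f(m(s))\le f(y)+\frac s2\Big(\frac{\alpha}{t_k}(\Delta_k-\Delta_{k+1})-\Delta_{k+1}\Big).
\]
Letting $\alpha\downarrow(a_k)_+$, we obtain $t_k\Delta_{k+1}\le(a_k)_+(\Delta_k-\Delta_{k+1})$. Therefore
\[
a_k>0,\qquad \Delta_{k+1}\le\frac{a_k}{a_k+t_k}\,\Delta_k.
\]
By \eqref{eq:cos}, $d_k^2-d_{k+1}^2\ge2a_kt_k+t_k^2$, and by the Cauchy--Schwarz inequality, $a_k\le d_{k+1}$. Summing the former inequalities and using the latter gives $E_k(a)\le d_0^2\le D^2$ for every $k<K$. So $a$ is feasible in \eqref{eq:V}, and the result follows.
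\end{proof}

\subsection{Properties of the extremal problem}

For $\chi\ge0$, we denote by $\bt+\chi$ the vector with entries $t_k+\chi$.

\begin{lemma}\label{le:max}
Assume that $V(D,\bt)>0$, and let $a$ be a maximizer in \eqref{eq:V}. Then:
\begin{enumerate}
\item $a_k>0$ and $a_{k-1}\le a_k+t_k$ for $0\le k<K$;
\item $\liminf_{\chi\downarrow0}V(D,\bt+\chi)\ge V(D,\bt)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Positivity is clear. Suppose that $a_{k-1}>a_k+t_k$ for some $k\ge1$. By \eqref{eq:diff}, $E_k(a)<E_{k-1}(a)\le D^2$. Decrease $a_{k-1}$ by $\delta/t_{k-1}$ and increase $a_k$ by $\delta/t_k$. For small $\delta>0$, this decreases $E_{k-1}$, keeps $E_k$ below $D^2$, and leaves the other constraints unchanged. The derivative at $\delta=0$ of the logarithm of the objective is
\[
\frac1{a_k(a_k+t_k)}-\frac1{a_{k-1}(a_{k-1}+t_{k-1})}>0,
\]
which contradicts maximality. This proves (i).

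For (ii), let $0<\theta<1$. The vector $\theta a$ satisfies all constraints strictly, so it is feasible for the radii $\bt+\chi$ when $\chi$ is small. Let $\chi\downarrow0$ and then $\theta\uparrow1$.
\end{proof}

To describe $V$ explicitly, we introduce the function
\[
\Phi(\ell):=\begin{cases}1-\ell,&0<\ell\le1/2,\\[0.3ex] \frac{\sqrt e}{2}\,e^{-2\ell^2},&\ell\ge1/2.\end{cases}
\]

\begin{proposition}\label{pr:explicit}
The following statements hold.
\begin{enumerate}
\item If $t_k\equiv t$ and $Kt^2<D^2$, then $e^{-1/2}Q^K\le V(D,\bt)\le Q^K$, where $Q:=\frac{D^2-Kt^2}{D^2+Kt^2}$.
\item For arbitrary radii, let $\ell:=\sum_kt_k/D$. Then $V(D,\bt)\le\Phi(\ell)$, with equality if $\ell\le1/2$. For each fixed $\ell$, we have $V(D,\bt)\to\Phi(\ell)$ as $\max_kt_k/D\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The function $\varphi(z):=\ln(z/(z+t))$ is increasing and concave, and $\varphi(\bar z)=\ln Q$ for $\bar z:=(D^2-Kt^2)/(2Kt)$. The entries of a feasible vector have mean at most $\bar z$, so Jensen's inequality gives the upper bound, as in \cite{RichtarikLi}. Now let $z>0$ solve $z+z^2/(2Kt)=\bar z$. The vector $(z,\dots,z)$ is feasible, and
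\[
K\big(\varphi(\bar z)-\varphi(z)\big)\le K\,\frac{z^2}{2Kt}\,\frac{t}{z(z+t)}<\frac12.
\]

(ii) We may take $D=1$. Put $T_k:=t_0+\dots+t_{k-1}$. To a positive vector $a$ associate the function $\alpha(s):=a_k+T_{k+1}-s$, for $s\in(T_k,T_{k+1}]$. On this interval $\alpha(s)^2+2\int_0^s\alpha=E_k(a)$, and the objective of \eqref{eq:V} equals $\exp(-\int_0^\ell ds/\alpha)$.

Let $a$ be positive and feasible. Then $y(s):=(1-2\int_0^s\alpha)^{1/2}$ satisfies $y\ge\alpha$ and $yy'=-\alpha$ almost everywhere. Fix $c\in(0,2)$ and set $\psi(z):=z^{-2}-2/(cz)$. This function decreases on $(0,c]$, increases on $[c,\infty)$, and is positive exactly on $(0,c/2)$. With $\mu(z):=\psi(\min\{z,c\})$, we have $1/\alpha-2/c=\alpha\psi(\alpha)\ge\alpha\mu(y)$. Consequently,
\[
\int_0^\ell\frac{ds}{\alpha}\ \ge\ \frac{2\ell}c+\int_{y(\ell)}^1z\mu(z)\,dz\ \ge\ \frac{2\ell}c+\int_{c/2}^1z\mu(z)\,dz.
\]
If $\ell\le1/2$, take $c=2(1-\ell)$; the right-hand side is $-\ln(1-\ell)$. If $\ell>1/2$, take $c=1/(2\ell)$; it is $2\ell^2+\ln2-1/2$. This proves $V\le\Phi(\ell)$.

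For $\ell\le1/2$, equality is attained by $a_k=1-T_{k+1}$. For $\ell>1/2$, let $c=1/(2\ell)$ and $\alpha_*(s):=\min\{c,\,c/2+\ell-s\}$. Then
\[
\alpha_*(s)^2+2\int_0^s\alpha_*\le2c\ell=1,\qquad\int_0^\ell\frac{ds}{\alpha_*}=-\ln\Phi(\ell).
\]
If $\max_kt_k<c/2$, the vector $a_k:=\alpha_*(T_k)-t_k$ is positive, and its function $\alpha$ satisfies $\alpha_*-\max_kt_k\le\alpha\le\alpha_*$. Hence it is feasible, and its objective value tends to $\Phi(\ell)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A family of convex functions on the hyperbolic plane}\label{sec:hyperbolic}

A single gradient of a Busemann function determines its point at infinity. In this section we modify Busemann functions so that local information determines only a limited number of digits of that point.

Let $\HH=\{x\in\mathbb C:\im x>0\}$ be the hyperbolic plane of curvature $-1$, with base point $o:=\sqrt{-1}$. Its distance is given by
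\begin{equation}\label{eq:hd}
\cosh d(x,y)=1+\frac{|x-y|^2}{2\im x\,\im y}.
\end{equation}
For $\omega\in\mathbb R$, define
\[
s_\omega(x):=-\ln|x-\omega|,\qquad\nu_\omega(x):=\ln\frac{|x-\omega|}{\im x}\ge0,\qquad b_\omega:=\nu_\omega-s_\omega,\qquad b_\infty(x):=-\ln\im x.
\]
The functions $b_\omega$ and $b_\infty$ are Busemann functions of the boundary points $\omega$ and $\infty$. They are therefore convex and $1$-Lipschitz \cite[Chapter II.8]{BridsonHaefliger}. We call $s_\omega(x)$ the \emph{depth} of $x$. It is $1$-Lipschitz, because its gradient has norm $\im x/|x-\omega|$. On the unit-speed geodesic $\zeta_\omega(\sigma):=\omega+e^{-\sigma}o$ we have $s_\omega=\sigma$, $\nu_\omega=0$ and $b_\omega=-\sigma$.

\begin{lemma}\label{le:geom}
If $s_\omega(x)\le\sigma$ and $s_\omega(y)\ge\sigma+2$, then $d(x,\zeta_\omega(\sigma))<d(x,y)$ and $\nu_\omega(y)\le d(x,y)$.
\end{lemma}

\begin{proof}
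By translation, assume that $\omega=0$, and drop the subscript. Formula \eqref{eq:hd} and the inequality $|x-y|\ge\big||x|-|y|\big|$ give
\[
\cosh d(x,y)>e^{\nu(x)+\nu(y)}\big(\cosh(s(y)-s(x))-1\big),\qquad
\cosh d(x,\zeta(\sigma))=e^{\nu(x)}\cosh(\sigma-s(x)).
\]
Both assertions follow, since
\[
\cosh(s(y)-s(x))-1\ge\cosh2\,\cosh(\sigma-s(x))-1>\cosh(\sigma-s(x))\ge1.\qedhere
\]
\end{proof}

Fix integers $J\ge1$ and $B\ge(10J)^4$, and put $L:=\ln B>9$. Let
\[
W:=B^{-J-2}\,\{0,1,\dots,B^{J+2}-1\}
\]
be the set of numbers in $[0,1)$ with $J+2$ digits in base $B$. For $\omega\in W$, let $\omega^{[n]}$ be its truncation to the first $n$ digits.

\begin{proposition}\label{pr:G}
There are convex $1$-Lipschitz functions $G_\omega\colon\HH\to\mathbb R$, $\omega\in W$, with the following properties.
\begin{enumerate}
\item $G_\omega(x)\ge b_\omega(x)-4\ge-s_\omega(x)-4$ for all $x$, and $G_\omega(x)\le b_\omega(x)-2$ whenever $s_\omega(x)\le JL$.
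\item Let $n\in\{0,\dots,J\}$ and $s_\omega(y)\le nL$. If $\omega'\in W$ has the same first $n+2$ digits as $\omega$, then $G_\omega$ and $G_{\omega'}$ have the same germ at $y$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\eta:=100/B$, so that $J\eta\le2$. For $j=0,\dots,J$, define
\[
g_j:=\Big(1-\frac{j\eta}2\Big)b_{\omega^{[j+2]}}+\frac{j\eta}2\,b_\infty-\eta L\,\frac{j(j+1)}2-3.
\]
Each $g_j$ is convex and $1$-Lipschitz, and depends only on the first $j+2$ digits of $\omega$. Say that $j$ is \emph{admissible} at $x$ if $j=J$ or $s_\omega(x)<(j+1)L+1$, and set
\[
G_\omega(x):=\max\{g_j(x):\ j\text{ is admissible at }x\}.
\]
An admissible index that attains the maximum is called \emph{active}.

We first locate the active indices. If $j<J$ is admissible at $x$, then
\[
|\omega-\omega^{[j+2]}|\le B^{-j-2}\le\frac eB\,|x-\omega|,
\]
and hence $|s_{\omega^{[j+2]}}(x)-s_\omega(x)|\le3/B$. For $j=J$ this difference is zero. Using the identity $b_\xi=b_\infty-2s_\xi$, valid for all $\xi\in\mathbb R$, we obtain for every admissible $j$
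\begin{equation}\label{eq:approx}
\Big|\,g_j(x)-b_\omega(x)+3-\eta\sum_{l=1}^j\big(s_\omega(x)-lL\big)\Big|\le\frac6B.
\end{equation}
Let $j$ be admissible. If $j<J$ and $s_\omega(x)\ge(j+1)L+\frac12$, then $j+1$ is admissible, and $g_{j+1}(x)-g_j(x)\ge\eta/2-12/B>0$. If $j\ge1$ and $s_\omega(x)\le jL-\frac12$, then $j-1$ is admissible, and similarly $g_{j-1}(x)>g_j(x)$. Thus every active index satisfies
\begin{equation}\label{eq:active}
s_\omega(x)>jL-\tfrac12\quad\text{if }j\ge1,\qquad\qquad s_\omega(x)<(j+1)L+\tfrac12\quad\text{if }j<J.
\end{equation}

To prove convexity, fix $x_0$, and let $S$ consist of $J$ and of all indices $j$ with $s_\omega(x_0)<(j+1)L+\frac34$. At any $x\in\mathbb B(x_0,\frac14)$, every index in $S$ is admissible, and by \eqref{eq:active} every active index lies in $S$. So $G_\omega=\max_{j\in S}g_j$ on this ball. It follows that $G_\omega$ is convex and $1$-Lipschitz.

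For the lower bound in (i), apply \eqref{eq:approx} to the smallest admissible index $j$. For $1\le l\le j$ the index $l-1$ is not admissible, so each term of the sum is positive. For the upper bound, note that $s_\omega(x)\le JL$ implies
\[
\eta\sum_{l=1}^j\big(s_\omega(x)-lL\big)\le\frac{\eta J^2L}2=\frac{50J^2\ln B}{B}\le\frac{50J^2}{\sqrt B}\le\frac12.
\]

For (ii), let $x\in\mathbb B(y,\frac14)$. Then $s_\omega(x)\le nL+\frac14$ and $|\omega-\omega'|\le B^{-n-2}$, which give $|s_{\omega'}(x)-s_\omega(x)|\le\frac14$. Let $j$ be active at $x$ for one of $\omega$, $\omega'$. By \eqref{eq:active}, we have $j\le n$, and $j$ is admissible at $x$ for the other. Since $j\le n$, the function $g_j$ is the same for both. Hence each of $G_\omega(x)$ and $G_{\omega'}(x)$ is at most the other.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower complexity analysis}\label{sec:lower}

In this section we combine the functions $G_\omega$ into hard instances. We begin with two lemmas that serve for both oracles.

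Let $\mathcal H_m$ be the Riemannian product of $m$ copies of $\HH$, with points $x=(x_0,\dots,x_{m-1})$ and starting point $p_0:=(o,\dots,o)$. It is a Hadamard manifold of dimension $2m$, with curvature in $[-1,0]$, and $d^2(x,y)=\sum_id^2(x_i,y_i)$. Let $J\ge D$, and let $B$, $L$, $W$ be as in Section~\ref{sec:hyperbolic}. Take a nonempty set $I\subset\{0,\dots,m-1\}$ and numbers $0<R_i\le\gamma_i$, $i\in I$, with $\sum_{i\in I}R_i^2\le D^2$. For $\omega\in W^I$, define
\begin{equation}\label{eq:f}
f_\omega(x):=\max\Big\{0,\ \max_{i\in I}\frac{R_i+G_{\omega_i}(x_i)}{\gamma_i}\Big\}.
\end{equation}

\begin{lemma}\label{le:inst}
Each $f_\omega$ is convex and Lipschitz, satisfies $f_\omega(p_0)\le1$, and attains its minimum value $0$ in $\mathbb B(p_0,D)$.
\end{lemma}

\begin{proof}
Geodesics of a product project to geodesics of the factors, so $f_\omega$ is convex, and it is clearly Lipschitz. Since $s_{\omega_i}(o)\le0$ and $b_{\omega_i}(o)=\ln(1+\omega_i^2)<1$, we have $G_{\omega_i}(o)\le-1$. In particular, $f_\omega(p_0)\le1$.

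Put $z_i:=\zeta_{\omega_i}(R_i-1)$ if $i\in I$ and $R_i>1$, and $z_i:=o$ otherwise. By Proposition~\ref{pr:G}(i), $R_i+G_{\omega_i}(z_i)\le0$ for all $i\in I$, so $f_\omega(z)=0$. Since $d(o,\zeta_{\omega_i}(0))\le1$, we have $d(o,z_i)\le R_i$ for $i\in I$. Hence $d(p_0,z)\le D$.
\end{proof}

We next keep track of the digits that a method may know before round $k$. A \emph{schedule} is a family of integers
\[
2\le n_{i,0}\le n_{i,1}\le\dots\le n_{i,K}\le J,\qquad i\in I.
\]
Write $\omega\sim_k\omega'$ if, for every $i\in I$, the numbers $\omega_i$ and $\omega_i'$ have the same first $n_{i,k}$ digits. A point $x\in\mathcal H_m$ is \emph{$k$-shallow} for $\omega$ if
\[
s_{\omega_i}(x_i)\le(n_{i,k}+1)L\qquad\text{for all }i\in I.
\]

\begin{lemma}\label{le:info}
Fix a schedule and one of the two oracles. Assume that the oracle answers $(x,r)$ in the same way for $f_\omega$ and $f_{\omega'}$ whenever, for some $k<K$, the point $x$ is $k$-shallow for $\omega$, $r\le t_k$ and $\omega'\sim_{k+1}\omega$. If $\omega$ is uniformly distributed on $W^I$, then the output of any method applied to $f_\omega$ is $K$-shallow for $\omega$ with probability at least $1-2mN(K+1)/B$.
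\end{lemma}

\begin{proof}
By conditioning, we may assume that the method is deterministic. Regard its output as the only centre of an additional round $K$. For $0\le k\le K$, let $A_k$ be the set of those $\omega$ for which $k$ is the first round containing a centre that is not $k$-shallow.

Let $C$ be a class of $\sim_k$ that contains some $\omega\in A_k$. By Proposition~\ref{pr:G}(ii) with $n=0$, all functions $f_{\omega'}$, $\omega'\in C$, have the same germ at $p_0$. In each round $j<k$, the centres used for $f_\omega$ are $j$-shallow for $\omega$, and $\omega'\sim_{j+1}\omega$. By the hypothesis and induction on $j$, the queries and answers of these rounds are the same for all $\omega'\in C$. So the centres of round $k$ do not depend on $\omega'\in C$.

Fix one such centre $x$ and an index $i\in I$, and put $n:=n_{i,k}$. For $\omega'$ uniform on $C$, the number $\omega_i'$ is uniform on $B^{J+2-n}$ points with spacing $B^{-J-2}$. The inequality $s_{\omega'_i}(x_i)>(n+1)L$ implies $|\omega_i'-\operatorname{Re}x_i|<B^{-n-1}$, which holds for at most $2B^{J+1-n}$ of these points. A union bound gives $|A_k\cap C|\le(2mN/B)|C|$. It remains to sum over the classes and over $k$.
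\end{proof}

\subsection{The broximal oracle}

The next theorem says that, on $\mathcal H_K$, no method beats the guarantee that RB-PPM has with somewhat larger radii. The enlargement depends only logarithmically on the scale of the problem.

\begin{theorem}\label{th:lower}
Let $\beta\in(0,1)$, and set
\[
J:=\lceil D\rceil+4K+4,\qquad B:=\big\lceil(10J)^4N/\beta\big\rceil,\qquad\chi:=9K^{3/2}\ln B.
\]
Assume that $\sum_k(t_k+2\chi)^2<D^2$. For every method using the broximal oracle, there is an instance $(\mathcal H_K,f,p_0)$, with $f$ Lipschitz, on which
\[
\err(\hat p)\ge V(D,\bt+2\chi)\qquad\text{with probability at least }1-\beta.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the weights and the schedule.}
Put $\tau_k:=t_k+2\chi$, and let $a$ be a maximizer in \eqref{eq:V} for these radii. For $0\le i<K$, define
\[
v_0:=1,\qquad v_{i+1}:=\frac{a_i}{a_i+\tau_i}\,v_i,\qquad R_i:=\sqrt{(a_i+\tau_i)^2-a_{i-1}^2},\qquad\gamma_i:=\frac{R_i}{v_i}.
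\]
The square roots are real by Lemma~\ref{le:max}(i), and $\sum_iR_i^2\le D^2$ by \eqref{eq:diff}. Also $v_K=V(D,\bt+2\chi)$. Let $f_\omega$ be given by \eqref{eq:f}, with $m=K$ and $I:=\{i:R_i>0\}$, a set that contains $0$.

Since $\gamma_i^2=(a_i/v_{i+1})^2-(a_{i-1}/v_i)^2$, we have
\[
\Big(\sum_{i=0}^k\gamma_i^2\Big)^{1/2}=\frac{a_k}{v_{k+1}}=\frac{\tau_k}{v_k-v_{k+1}}.
\]
Consider the polygonal curve $\sigma$ in $\mathbb R^K$ with coordinates
\[
\sigma_i(u):=(R_i-\gamma_iu)_+=\gamma_i(v_i-u)_+.
\]
Roughly, $\sigma_i(u)$ is the depth needed in factor $i$ to reach the objective value $u$. On $[v_{k+1},v_k]$, the coordinates $i\le k$ have slopes $-\gamma_i$ and the others vanish. So this part of the curve is a segment of length $\tau_k$.

Put $u_k:=v_k$ for $k<K$ and $u_{K+1}:=v_K$, and choose $u_K\in(v_K,v_{K-1})$ with $\|\sigma(u_K)-\sigma(v_K)\|=\chi$. With $t_K:=0$, we obtain
\begin{equation}\label{eq:length}
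\|\sigma(u_{k+1})-\sigma(u_k)\|\ge t_k+\chi,\qquad0\le k\le K.
\end{equation}
We use the schedule $n_{i,k}:=\lceil\sigma_i(u_k)/L\rceil+4k+2$. It satisfies
\begin{equation}\label{eq:sched}
2\le n_{i,k}\le J,\qquad n_{i,k+1}\ge n_{i,k}+4,\qquad(n_{i,k}+1)L\le\sigma_i(u_k)+(4K+4)L.
\end{equation}

\emph{Step 2: if $0\le k\le K$ and $x$ is $k$-shallow for $\omega$, then $f_\omega>u_{k+1}$ on $\mathbb B(x,t_k)$.}
Suppose that $y\in\mathbb B(x,t_k)$ and $f_\omega(y)\le u_{k+1}$. If $\sigma_i(u_{k+1})>0$, then $i\in I$, and Proposition~\ref{pr:G}(i) gives
\[
s_{\omega_i}(y_i)\ge-G_{\omega_i}(y_i)-4\ge\sigma_i(u_{k+1})-4.
\]
The depth is $1$-Lipschitz, so \eqref{eq:sched} yields
\[
0\le\sigma_i(u_{k+1})-\sigma_i(u_k)\le d(x_i,y_i)+(4K+4)L+4<d(x_i,y_i)+9KL.
\]
These inequalities also hold if $\sigma_i(u_{k+1})=0$. Taking Euclidean norms, we get
\[
\|\sigma(u_{k+1})-\sigma(u_k)\|<t_k+9K^{3/2}L=t_k+\chi,
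\]
contrary to \eqref{eq:length}.

\emph{Step 3: the hypothesis of Lemma~\ref{le:info} holds.}
Let $k<K$, let $x$ be $k$-shallow for $\omega$, and let $y\in\brox^r_{f_\omega}(x)$ with $r\le t_k$. By Step 2, the ball $\mathbb B(x,r)$ contains no minimizer of $f_\omega$. Fix $i\in I$ and put $\varsigma:=(n_{i,k+1}-3)L$. Then
\[
s_{\omega_i}(x_i)\le\varsigma,\qquad\sigma_i(u_{k+1})\le\varsigma\le JL.
\]
We claim that $s_{\omega_i}(y_i)<\varsigma+2$. This is clear if $r=0$. Suppose that $r>0$ and that the claim fails, and let $y'$ be obtained from $y$ by replacing $y_i$ with $\zeta_{\omega_i}(\varsigma)$. Lemma~\ref{le:geom} gives $d(x,y')<d(x,y)\le r$. By Proposition~\ref{pr:G}(i) and Step 2,
\[
\frac{R_i+G_{\omega_i}(y'_i)}{\gamma_i}\le\frac{R_i-\sigma_i(u_{k+1})}{\gamma_i}\le u_{k+1}<f_\omega(y).
\]
The other terms of \eqref{eq:f} are unchanged, so $f_\omega(y')\le f_\omega(y)$. Thus $y'$ is a broximal point in the interior of the ball, which contradicts Lemma~\ref{le:brox}.

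The claim implies $s_{\omega_i}(y_i)\le(n_{i,k+1}-2)L$ for every $i\in I$. If $\omega'\sim_{k+1}\omega$, then Proposition~\ref{pr:G}(ii) shows that $f_{\omega'}$ and $f_\omega$ have the same germ at $y$. Hence $y$ is a local, and therefore global, minimizer of $f_{\omega'}$ on the convex set $\mathbb B(x,r)$. Since $f_{\omega'}(y)>0$, Lemmas~\ref{le:brox} and~\ref{le:inst} show that it is the only one. The two answers of the oracle coincide.

\emph{Step 4: conclusion.}
We have $2KN(K+1)/B\le\beta$. By Lemma~\ref{le:info} and averaging, there is an $\omega$ for which $\hat p$ is $K$-shallow with probability at least $1-\beta$. On this event, Step 2 with $k=K$ gives $f_\omega(\hat p)>v_K$. Finally, $p_0$ is $0$-shallow, so $0<f_\omega(p_0)\le1$ by Step 2 and Lemma~\ref{le:inst}. Thus $(\mathcal H_K,f_\omega,p_0)$ is an instance with the required property.
\end{proof}

Rescaling removes the enlargement and gives our main result.

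\begin{theorem}\label{th:main}
For all integers $K,N\ge1$, every $D>0$ and every $\bt\in(0,\infty)^K$,
\[
\mathcal E_{\rm brox}(D,\bt)=V(D,\bt),
\]
and the infimum over methods is attained by RB-PPM. The equality remains true if the instances are restricted to Lipschitz functions on rescaled copies of $\mathcal H_K$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:upper}, only the lower bound has to be proved, and we may assume that $V(D,\bt)>0$. Fix $\beta\in(0,1)$, and apply Theorem~\ref{th:lower} to $(\lambda D,\lambda\bt)$. The corresponding number $\chi_\lambda$ is $O(\ln\lambda)$, so the hypothesis of that theorem holds for large $\lambda$. By Remark~\ref{re:scale},
\[
\mathcal E_{\rm brox}(D,\bt)\ge(1-\beta)\,V(D,\bt+2\chi_\lambda/\lambda).
\]
Let $\lambda\to\infty$, using Lemma~\ref{le:max}(ii), and then let $\beta\to0$.
\end{proof}

\begin{remark}
The gradient-norm and Polyak-type rules proposed in \cite{Babu} compute a radius, capped by $t_{\max}$, from $f(p_k)$, $f^*$ and a subgradient at $p_k$. They are methods in our sense. So their worst-case error after $K$ subproblems is at least that of the constant radius $t_{\max}$, and the same holds for any variant with momentum or relaxation. Theorem~\ref{th:main} also shows that the termination condition $\sum_kt_k^2\ge D^2$ of \cite[Theorem 18]{Babu} is necessary for any method that is to solve all instances exactly.
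\end{remark}

\subsection{The local oracle}

A local query can gain depth $t$ in several factors at once, so the weights used above are no longer suitable. We now choose weights for which the factors become visible one after another.

\begin{theorem}\label{th:local}
Let $t_k\equiv t$ and $K=mh$, where $m$ and $h$ are positive integers. If $R:=D/\sqrt m>ht$, then
\[
\mathcal E_{\rm loc}(D,\bt)\ge\Big(\frac{R-ht}{R+t}\Big)^m.
\]
\end{theorem}

\begin{proof}
Fix $\beta\in(0,1)$, and put
\[
J:=\lceil D+Kt\rceil+5K+2,\qquad B:=\big\lceil(10J)^4N/\beta\big\rceil,\qquad q:=\frac{R-ht-10KL}{R+t}.
\]
If $(D,t)$ is multiplied by $\lambda\to\infty$, then $L=O(\ln\lambda)$, and $q$ tends to $(R-ht)/(R+t)$. By Remark~\ref{re:scale}, it suffices to prove that $\mathcal E_{\rm loc}\ge(1-\beta)q^m$ when $q>0$.

Consider \eqref{eq:f} on $\mathcal H_m$, with $I=\{0,\dots,m-1\}$, $R_j:=R$ and $\gamma_j:=Rq^{-j}$. We use the schedule
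\[
n_{j,k}:=\lceil(k-jh)_+\,t/L\rceil+5k+2.
\]
To verify the hypothesis of Lemma~\ref{le:info}, let $k<K$, let $x$ be $k$-shallow for $\omega$, and let $\omega'\sim_{k+1}\omega$. Since $|\omega_j-\omega'_j|\le B^{-n_{j,k}-5}$, we have
\begin{equation}\label{eq:both}
\max\{s_{\omega_j}(x_j),\,s_{\omega'_j}(x_j)\}\le(n_{j,k}+1)L+1\qquad\text{for all }j.
\end{equation}
Fix $y\in\mathbb B(x,t)$. We prove that $f_\omega(y)\le f_{\omega'}(y)$ using only \eqref{eq:both} and $\omega'\sim_{k+1}\omega$. Equality then follows by symmetry. First, for every $j$,
\begin{equation}\label{eq:depthy}
s_{\omega_j}(y_j)\le(n_{j,k}+2)L+t\le\big((k-jh)_++1\big)t+5KL\le JL.
\end{equation}

Call $j$ \emph{known} if $s_{\omega_j}(y_j)\le(n_{j,k+1}-2)L$. For a known index, Proposition~\ref{pr:G}(ii) shows that the $j$th term of \eqref{eq:f} at $y$ is the same for $\omega$ and $\omega'$. Let $i:=\lfloor k/h\rfloor$. For $j\le i$ we have $n_{j,k+1}\ge n_{j,k}+t/L+4$, so $j$ is known by \eqref{eq:depthy}. Moreover, \eqref{eq:depthy} and Proposition~\ref{pr:G}(i) show that the $i$th term is at least
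\begin{equation}\label{eq:ith}
q^i\,\frac{R-ht-5KL-4}{R}\ \ge\ q^{i+1}\,\frac{R+t}R.
\end{equation}
If $j$ is not known, then $j>i$ and $s_{\omega_j}(y_j)>(n_{j,k}+3)L\ge\max\{0,\,s_{\omega_j}(x_j)+2\}$. Lemma~\ref{le:geom} gives $\nu_{\omega_j}(y_j)\le t$, and hence $G_{\omega_j}(y_j)\le t$ by Proposition~\ref{pr:G}(i). So the $j$th term is at most $q^j(R+t)/R$, which by \eqref{eq:ith} does not exceed the $i$th term. The maximum defining $f_\omega(y)$ is therefore attained at a known index, and $f_\omega(y)\le f_{\omega'}(y)$.

By Lemma~\ref{le:info}, there is an $\omega$ for which $\hat p$ is $K$-shallow with probability at least $1-\beta$. On this event the last coordinate of $\hat p$ has depth at most $ht+(5K+4)L$, and so
\[
f_\omega(\hat p)\ge q^{m-1}\,\frac{R-ht-10KL}{R}\ge q^m.
\]
Finally, $0<f_\omega(p_0)\le1$, by \eqref{eq:ith} with $k=0$ and $x=y=p_0$, and by Lemma~\ref{le:inst}.
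\end{proof}

For a constant radius $t$, let $K_{\rm brox}(\varepsilon)$ and $K_{\rm loc}(\varepsilon)$ be the least numbers of rounds for which the respective minimax errors are at most $\varepsilon$.

\begin{corollary}\label{co:complexity}
Put $\rho:=D/t$ and $\Lambda:=\ln(1/\varepsilon)$. If $\Lambda\to\infty$ and $\Lambda/\rho^2\to0$, then
\[
K_{\rm brox}(\varepsilon)=(1+o(1))\,\rho\sqrt{\Lambda/2},\qquad\qquad
\liminf\frac{K_{\rm loc}(\varepsilon)}{K_{\rm brox}(\varepsilon)}\ge\frac57\sqrt{\frac2{\ln(7/2)}}>0.9.
\]
\end{corollary}

\begin{proof}
By Proposition~\ref{pr:explicit}(i), uniformly for $K\le\rho\sqrt\Lambda$,
\[
-\ln V(D,\bt)=2K\operatorname{artanh}(K/\rho^2)+O(1)=(2+o(1))K^2/\rho^2+O(1).
\]
The first assertion follows from Theorem~\ref{th:main}.

For the second, fix $c>\ln(7/2)$, and apply Theorem~\ref{th:local} with $m:=\lfloor\Lambda/c\rfloor$ and $h:=\lfloor5\rho/(7\sqrt m)\rfloor$. Both integers tend to infinity, and $(R-ht)/(R+t)\to2/7>e^{-c}$. So the minimax error after $mh$ rounds, and hence after fewer rounds, eventually exceeds $e^{-cm}\ge\varepsilon$. Thus $K_{\rm loc}(\varepsilon)>mh=(1+o(1))\frac57\rho\sqrt{\Lambda/c}$. Let $c\downarrow\ln(7/2)$.
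\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The worst case on Hadamard surfaces}\label{sec:surface}

The instances of Theorem~\ref{th:main} have dimension $2K$. In this section we show that dimension two is enough for RB-PPM itself. We place the Euclidean triangles for which the proof of Theorem~\ref{th:upper} is tight side by side around the minimizer, as in the spiral of Theodorus. In the plane they could overlap, but a cone of large total angle has room for all of them.

\begin{theorem}\label{th:surface}
Let $0<\delta<V(D,\bt)$. There is an instance $(\M,f,p_0)$, with $\dim\M=2$ and $\M$ flat outside a compact set, on which RB-PPM satisfies $\err(p_K)\ge V(D,\bt)-\delta$.
\end{theorem}

\begin{proof}
\emph{Step 1: the triangles.}
Let $a$ be a maximizer in \eqref{eq:V}. Put $v_0:=1$, $v_{k+1}:=v_ka_k/(a_k+t_k)$ and $w_k:=\sqrt{E_{K-1}(a)-E_k(a)}$. By \eqref{eq:diff} and Lemma~\ref{le:max}(i),
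\[
w_0\ge\dots\ge w_{K-1}=0,\qquad a_k^2+w_k^2=(a_{k+1}+t_{k+1})^2+w_{k+1}^2\quad(k<K-1).
\]
Let $S_k\subset\mathbb R^2$ be the horizontal segment from $(a_k+t_k,w_k)$ to $(a_k,w_k)$. The last identity allows us to write the polar coordinates of its endpoints as $(r_k,\phi_k)$ and $(r_{k+1},\phi'_k)$. We have $r_0^2=E_{K-1}(a)\le D^2$ and $0\le\phi_k\le\phi'_k<\pi/2$. Also $\phi_{k+1}\le\phi'_k$ for $k<K-1$, because $w_{k+1}\le w_k$.

Set $\theta_0:=\phi_0$ and $\theta_{k+1}:=\theta_k+\phi_k'-\phi_k$. Rotate $S_k$ so that it joins $p_k:=(r_k,\theta_k)$ to $p_{k+1}:=(r_{k+1},\theta_{k+1})$, where angles are not reduced modulo $2\pi$. After this rotation, the linear function equal to $v_{k+1}/a_k$ times the first Cartesian coordinate becomes $rg_k(\theta)$, with
\[
g_k(\theta):=\frac{v_{k+1}}{a_k}\cos(\theta-\theta_k+\phi_k).
\]
It takes the values $v_k$ at $p_k$ and $v_{k+1}$ at $p_{k+1}$, and its gradient at $p_{k+1}$ points along $S_k$ towards $p_k$.

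\emph{Step 2: a locally convex function.}
Define $g:=g_0$ on $[0,\theta_1]$ and $g:=g_k$ on $[\theta_k,\theta_{k+1}]$ for $k\ge1$. This function is positive, continuous and nonincreasing on $[0,\theta_K]$. Extend it to an even function of period $2\theta_K$, or to a constant if $\theta_K=0$.

At every junction, the left derivative of $g$ is at most the right derivative. At an interior junction $\theta_{k+1}$, the logarithmic derivatives are $-\tan\phi'_k\le-\tan\phi_{k+1}$. At $0$ both derivatives vanish, and at $\theta_K$ the inequality follows from the reflection. Hence, for the flat metric $dr^2+r^2d\theta^2$, the function $F(r,\theta):=rg(\theta)$ is locally a maximum of at most two linear functions on $\{r>0\}$.

Moreover, $g_k'(\theta_{k+1})$ lies between the one-sided derivatives of $g$ at $\theta_{k+1}$. Indeed, it is the left derivative if $w_k>0$, while if $w_k=0$ it is zero and $\theta_{k+1}=\theta_K$. Therefore
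\begin{equation}\label{eq:support}
F(r,\theta)\ge rg_k(\theta)\quad\text{near }p_{k+1},\qquad\text{with equality at }p_{k+1}.
\end{equation}

\emph{Step 3: the surface.}
Let $\Theta>2\pi$ be a period of $g$, and choose $\epsilon>0$ with $2\epsilon\max g<\delta$. Take $r_*<0$ close to $0$, and mollify $\max\{r,\,2\pi(r-r_*)/\Theta\}$ with a narrow even kernel. This gives a smooth convex function $\psi$ with $\psi(r)=2\pi(r-r_*)/\Theta$ near $r_*$ and $\psi(r)=r$ for $r\ge\epsilon$. The metric
\[
dr^2+\psi(r)^2d\theta^2,\qquad r>r_*,\quad\theta\in\mathbb R/\Theta\mathbb Z,
\]
extends smoothly to the pole $r=r_*$. It is complete and has curvature $-\psi''/\psi\le0$. So it defines a Hadamard surface $\M$, which is flat for $r\ge\epsilon$.

Set $f:=(F-\delta)_+$ on $\{r\ge\epsilon\}$ and $f:=0$ elsewhere. This function vanishes on $\{r\le2\epsilon\}$ and is locally convex, hence convex. We have $f^*=0$ and $\dist(p_0,\Omega^*)\le r_0\le D$.

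\emph{Step 4: the iterates.}
On $S_k$ we have $F\ge v_K>\delta$, so $S_k$ lies in the flat part of $\M$. It is a geodesic, and thus $d(p_k,p_{k+1})=t_k$. By \eqref{eq:support} and convexity, a positive multiple of $\log_{p_{k+1}}p_k$ is a subgradient of $f$ at $p_{k+1}$. For $z\in\mathbb B(p_k,t_k)$, inequality \eqref{eq:cos} gives
\[
2\langle\log_{p_{k+1}}p_k,\log_{p_{k+1}}z\rangle\ge d^2(p_{k+1},z).
\]
Hence $\brox^{t_k}_f(p_k)=\{p_{k+1}\}$. So the points $p_k$ are the iterates of RB-PPM, and
\[
\err(p_K)=\frac{v_K-\delta}{1-\delta}\ge V(D,\bt)-\delta.\qedhere
\]
\end{proof}

\begin{remark}
Let $t_k\equiv t<D$ and $K=\lceil D^2/t^2\rceil-1$. Then $V(D,\bt)>0$, so there is a Hadamard surface on which RB-PPM needs all of the $\lceil D^2/t^2\rceil$ steps allowed by \cite[Theorem 18]{Babu}. In the Euclidean plane, $O(1+D/t)$ steps suffice \cite{RichtarikLi}. The surface depends on $D/t$, and the example concerns only RB-PPM, since the pole is a minimizer that another method could return at once.
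\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Final remarks}\label{sec:final}

The objective-value bounds of \cite{Babu} depend on neither the dimension nor the curvature. Theorem~\ref{th:main} determines how far bounds of this kind can be improved: they can be lowered to $V(D,\bt)$ and no further, even by changing the method. A better guarantee for the broximal oracle must rely on additional properties of the manifold or of the objective. For RB-PPM, Theorem~\ref{th:surface} shows that restricting the dimension to two brings no improvement.

We do not claim that RB-PPM is optimal on each fixed manifold, which is false in Euclidean spaces. With curvature in $[-\kappa,0]$, Theorem~\ref{th:lower} enlarges the radii by an amount of order $K^{3/2}/\sqrt\kappa$, up to a logarithm, and we have not tried to optimize this dependence. We also count subproblems and ignore their cost, so adaptive radii may still be useful when small balls are cheaper to handle.

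Finally, we have not determined the exact constant for the local oracle. In the range of Corollary~\ref{co:complexity}, the quotient of $K_{\rm loc}(\varepsilon)$ by $(D/t)\sqrt{\ln(1/\varepsilon)}$ lies asymptotically between $0.638$ and $1/\sqrt2$. Whether some method can exploit this gap remains open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
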